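# Projection recursions for nonlinear complementarity problems beyond isotone projection cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Németh proved that the recursion $x^{n+1}=P_K(x^n-f(x^n))$ converges to a solution of the nonlinear complementarity problem when $K$ is an isotone projection cone, $f$ is continuous and pseudomonotone decreasing, and $x^0,f(x^0)\in K$. We remove the assumption on the cone by projecting onto the order interval $[0,x^n]$, which does not change the iterates in his setting. For every closed convex cone in a Hilbert space and every demicontinuous $f$ mapping $[0,x^0]$ into the dual cone, the resulting sequence converges in norm to a solution. Without this modification, Németh's theorem fails on every other pointed cone. If the iterates remain feasible, however, the unmodified recursion converges to a solution on many further cones, including all polyhedral ones. For continuous mappings of a finite-dimensional cone into its dual, all trajectories have finite length if and only if the cone is polyhedral. Among semialgebraic cones the same characterization holds for convergence.

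**Keywords:** Nonlinear complementarity problems; Projection onto cones; Order intervals; Polyhedral cones; Finite length

## 1. Introduction

Let $K$ be a closed convex cone in a real Hilbert space $H$, let $K^*$ be its dual, and let $f:K\to H$. A point $x\in K$ is *feasible* if $f(x)\in K^*$. The nonlinear complementarity problem $NCP(f,K)$ asks for a feasible $x$ with $\langle x,f(x)\rangle=0$. Its solutions are the stationary points of the recursion

$$x^{n+1}=P_K\big(x^n-f(x^n)\big),\qquad x^0\in K. \tag{1}$$

Building on work of Isac and A.B. Németh [2], S.Z. Németh proved the following in [1, Theorem 1]. If $K$ is an isotone projection cone, $f$ is continuous and pseudomonotone decreasing, and $f(x^0)\in K$, then (1) converges to a solution. No Lipschitz condition is needed, but the assumption on $K$ is severe: a generating isotone projection cone in $\mathbb R^m$ must be simplicial.

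Abbas and Németh [3] carried the method over to $*$-isotone projection cones. Further order properties of projections were used in [4–6]. These approaches all require some form of isotonicity of $P_K$. Németh [7] recently stressed how much this restricts the cone, and obtained existence theorems on general cones by comparing norms of projections. Our concern is the convergence of the iterates.

Alongside (1) we consider the recursion

$$x^{n+1}=P_{[0,x^n]}\big(x^n-f(x^n)\big),\qquad [0,x]=K\cap(x-K). \tag{2}$$

Under the hypotheses of [1, Theorem 1], the two recursions generate the same sequence. For demicontinuous $f$ we prove the following.

- On **every** closed convex cone, (2) converges in norm to a solution, provided that the points of $[0,x^0]$ are feasible (Theorem 1). For (1), the theorem of [1] holds on no pointed cone other than the isotone projection cones (Theorem 2).
- If the iterates of (1) are feasible, they converge to a solution on every polyhedral cone, with a bound on their length that is independent of $f$ (Theorem 3). Convergence also holds on isotone and $*$-isotone projection cones, on Hilbert sums of all these cones, and on some others (Theorem 4).
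- In $\mathbb R^m$, polyhedrality is necessary for all feasible trajectories of (1) to have finite length. If $K$ is semialgebraic, it is necessary for all of them to converge. In $\mathbb R^3$ we determine all cones on which they converge (Theorem 5).

The closest results on finite length are those of Güntürk and Thao [8] and of Bauschke and Tung [9]. They concern products of relaxed projections onto finitely many subspaces or polyhedral cones, whereas each step of (1) also contains a translation. Like [8], we use induction on the size of a finite family. Our use of a Lyapunov function adapted to the faces is in the spirit of Dupuis and Ishii [10]. Our counterexamples use the familiar fact that many projections through small angles lose little norm; see, for example, [11].

The section "Preliminaries" collects the terminology and the standard facts we need. The section "Main results" treats first (2) and then (1).

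## 2. Preliminaries

Throughout, $K\subseteq H$ is a nonempty closed convex cone and
$$K^*=\{y\in H:\langle x,y\rangle\ge0\text{ for all }x\in K\}.$$
We write $x\le v$ if $v-x\in K$. For $x\in K$, the interval $[0,x]$ is a closed convex set containing $0$ and $x$. The cone is *pointed* if $K\cap(-K)=\{0\}$.

For a nonempty closed convex set $C$, the projection $p=P_Cu$ is characterized by

$$p\in C,\qquad \langle u-p,z-p\rangle\le0\quad\text{for all }z\in C. \tag{3}$$

For $C=K$ this is equivalent to

$$p\in K,\qquad p-u\in K^*,\qquad \langle p-u,p\rangle=0. \tag{4}$$

The function $u\mapsto\frac12\|P_Ku\|^2$ is differentiable, with gradient $P_K$. These facts can be found in [12].

A pointed cone $K$ is an *isotone projection cone* if $v-u\in K$ implies $P_Ku\le P_Kv$. A cone $K$ is a *$*$-isotone projection cone* if $v-u\in K^*$ implies $P_Ku\le P_Kv$ (cf. [3]). A cone is *polyhedral* if it has the form $\{x:\langle a_j,x\rangle\ge0,\ j\in J\}$ with $J$ finite. By Farkas' lemma, its dual then consists of the nonnegative combinations of the $a_j$.

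A mapping is *demicontinuous* if $x^n\to x$ in norm implies $f(x^n)\to f(x)$ weakly. The *length* of a sequence is $\sum_n\|x^{n+1}-x^n\|$. Unless stated otherwise, limits and cluster points refer to the norm.

We use three facts about $\mathbb R^m$.

**(F1)** The cluster points of a bounded sequence with $x^{n+1}-x^n\to0$ form a connected set (Ostrowski's theorem; see [12]).

**(F2)** Let $K\ne\{0\}$ be pointed. Call a unit vector $e\in K$ *exposed* if $K\cap w^\perp=\mathbb R_+e$ for some $w\in K^*$, and let $X(K)$ be the set of exposed vectors. The cone has a compact convex base $B$. By Straszewicz's theorem, the normalized extreme points of $B$ lie in the closure of $X(K)$. In particular, $X(K)$ is infinite if $K$ is not polyhedral [13, Section 18].

**(F3)** Call a set *definable* if it is definable in a fixed o-minimal expansion of the real field. Semialgebraic sets are the basic example. Sets described by first-order formulas in definable sets are definable, and every infinite definable set contains a nonconstant $C^1$ curve [14].

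## 3. Main results

We begin with two lemmas that apply to both recursions. For $C=K$, part (ii) of the first one appears in [7, (13)].

**Lemma 1.** *Let $x\in K$, $y\in K^*$, and let $C$ be either $K$ or $[0,x]$. Put $p=P_C(x-y)$ and $d=x-p$. Then:*

(i) *$\langle d,z\rangle\ge\langle y,z\rangle\ge0$ for every $z\in[0,p]$;*

(ii) *$\|d\|^2+2\langle y,p\rangle\le\|x\|^2-\|p\|^2$;*

(iii) *$\|d\|^2\le\langle y,x\rangle$.*

**Proof.** If $z\in[0,p]$, then $p-z\in[0,p]\subseteq C$. Testing (3) with $p-z$ gives $\langle d-y,z\rangle\ge0$, which proves (i). Part (ii) follows from (i) with $z=p$ and the identity $\|x\|^2=\|p\|^2+2\langle d,p\rangle+\|d\|^2$. Testing (3) with $x$ gives $\|d\|^2\le\langle y,d\rangle\le\langle y,x\rangle$. $\square$

**Lemma 2.** *Let $x^0\in K$ and $x^{n+1}=P_{C_n}(x^n-y^n)$, where $y^n\in K^*$ and $C_n$ is $K$ or $[0,x^n]$. Put $d^n=x^n-x^{n+1}$.*

(i) *The norms $\|x^n\|$ are nonincreasing, $d^n\to0$, and $\langle y^n,x^{n+1}\rangle\to0$.*

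(ii) *If all $d^n$ lie in $K$, or all lie in $K^*$, then $\{x^n\}$ converges to some $x^*$, and*
$$\|x^n-x^*\|^2\le\|x^n\|^2-\|x^*\|^2. \tag{5}$$

(iii) *If $y^n=f(x^n)$ with $f$ demicontinuous, then every cluster point solves $NCP(f,K)$.*

**Proof.** Part (i) follows by summing Lemma 1(ii).

For (ii), we claim that $\langle d^j,x^k\rangle\ge0$ whenever $j<k$. This is clear if $d^j\in K^*$. If all the differences lie in $K$, then $x^k\in[0,x^{j+1}]$ and Lemma 1(i) applies. Summing over $n\le j<k$ gives $\langle x^n-x^k,x^k\rangle\ge0$, that is,
$$\|x^n-x^k\|^2\le\|x^n\|^2-\|x^k\|^2 .$$
Since the norms converge, the sequence is Cauchy. Letting $k\to\infty$ gives (5).

For (iii), let $x^{n_k}\to a$. Then $x^{n_k+1}\to a$ by (i), and $f(x^{n_k})\to f(a)$ weakly. Hence $f(a)\in K^*$ and $\langle f(a),a\rangle=\lim_k\langle y^{n_k},x^{n_k+1}\rangle=0$. $\square$

**Definition 1.** Let $M\subseteq H$ be a closed convex cone. A mapping $f:K\to H$ is *$M$-pseudomonotone decreasing* if $0\le x\le v$ and $f(v)\in M$ imply $f(x)\in M$.

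For $M=K$ this is the notion introduced in [1]. For $M=K^*$, compare [3].

**Theorem 1.** *Let $K$ be any closed convex cone in a Hilbert space $H$, and let $f:K\to H$ be demicontinuous. Suppose that $x^0\in K$ and $f([0,x^0])\subseteq K^*$. Then the sequence generated by (2) is decreasing and converges in norm to a solution $x^*\in[0,x^0]$ of $NCP(f,K)$, and (5) holds.*

*The condition on $[0,x^0]$ is satisfied if, for some closed convex cone $M\subseteq K^*$, the mapping $f$ is $M$-pseudomonotone decreasing and $f(x^0)\in M$.*

**Proof.** By construction, $0\le x^{n+1}\le x^n\le x^0$. Thus $f(x^n)\in K^*$ and $x^n-x^{n+1}\in K$ for all $n$. Lemma 2(ii) gives convergence and (5), and Lemma 2(iii) shows that the limit is a solution. The limit lies in $[0,x^0]$ because this set is closed. The last assertion follows from Definition 1. $\square$

The cone here need not be pointed or latticial. Nor need it be regular, that is, arbitrary decreasing sequences in $K$ need not converge.

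The next theorem shows that (2) reduces to (1) in the known cases, and that in all other cases (1) can fail.

**Theorem 2.** *Let $K\subseteq H$ be a closed convex cone. Suppose either that $M=K^*$, or that $K$ is pointed and $M=K$. The following are equivalent.*

(a) *$v-u\in M$ implies $P_Ku\le P_Kv$.*

(b) *$P_K(x-y)=P_{[0,x]}(x-y)$ for all $x\in K$ and $y\in M$.*

(c) *Recursion (1) converges for every continuous $M$-pseudomonotone decreasing $f$ and every $x^0\in K$ with $f(x^0)\in M$.*

*When they hold, $M\subseteq K^*$, and (1) and (2) generate the same sequence for all data as in (c).*

**Proof.** Since $[0,x]\subseteq K$, the equality in (b) is equivalent to $P_K(x-y)\le x$. Hence (a) implies (b).

(b)$\Rightarrow$(a). Let $y=v-u\in M$, $x=P_Kv$ and $w=x-v$. By (4), $w\in K^*$ and $\langle w,x\rangle=0$. Put $p=P_K(x-y)=P_K(u+w)$. By (b), $p\in[0,x]$, so $0\le\langle w,p\rangle\le\langle w,x\rangle=0$. Thus both $w$ and $p-u-w$ belong to $K^*$ and are orthogonal to $p$. The same holds for their sum $p-u$. By (4), $P_Ku=p\le x=P_Kv$.

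(b)$\Rightarrow$(c). If $M=K$ and $K$ is pointed, then (b) with $x=0$ gives $P_K(-y)=0$ for $y\in K$, so $K\subseteq K^*$. Hence $M\subseteq K^*$ in both cases. The iterates of (2) satisfy $f(x^n)\in M$, so by (b) they are the iterates of (1). Theorem 1 now applies. This also proves the final assertion.

(c)$\Rightarrow$(b). Suppose that $x\in K$, $y\in M$ and $p=P_K(x-y)\notin x-K$. Then $p\ne0$ and $\delta=\operatorname{dist}(p,x-K)>0$. Define continuous mappings
$$\rho(z)=\min\{1,\operatorname{dist}(z,x-K)/\delta\},\qquad f(z)=y-\rho(z)(y+p).$$
The set $x-K$ is invariant under subtraction of elements of $K$. Therefore $z\le z'$ implies $\rho(z)\le\rho(z')$, and then $f(z)$ lies on the segment from $y$ to $f(z')$. So $f$ is $M$-pseudomonotone decreasing, and $f(x)=y\in M$.

Start (1) from $x^0=x$. Then $x^1=p$. For $n\ge1$ we have $p\le np$, so $\rho(np)=1$ and $f(np)=-p$. Hence $x^n=np$ for all $n\ge1$, contradicting (c). $\square$

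**Remark 1.** By Theorem 2, Theorem 1 contains [1, Theorem 1] and its counterpart for $*$-isotone projection cones, with the same iterates. The requirement $M\subseteq K^*$ in Theorem 1 cannot be dropped, because a constant mapping with value in $M\setminus K^*$ has no feasible point.

**Remark 2.** As in [1], the origin is a solution under the hypotheses of Theorem 1, but it need not be the limit. By Lemma 1(ii) and (iii), a feasible point is stationary for (2) exactly when it is a solution. Moreover, suppose that $0<r\le\|x^0\|$ and that
$$\langle x,f(x)\rangle\le(\|x\|-r)^2$$
for all feasible $x$ with $\|x\|\ge r$. Lemma 1(iii) and induction then give $\|x^n\|\ge r$ for all $n$, so the limit is nonzero. The same applies to feasible iterates of (1).

**Example 1.** Let $K=\{(t,u)\in\mathbb R\times\mathbb C:|u|\le t\}$ be the Lorentz cone, so that $K=K^*$. With $s=t-1$, define the cubic mapping
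$$f(t,u)=\big((1+s^2)t,\ -(1+is)^2u\big).$$
It maps $K$ into $K$, so it is pseudomonotone decreasing and every point of $K$ is feasible. Take $x^0=(3/2,3/2)$.

Let $x=(t,u)$ with $|u|=t$ and $0<s\le1/2$. Then
$$x-f(x)=\big(-s^2t,\ (2-s^2+2is)u\big).$$
For $|v|>|\tau|$ we have $P_K(\tau,v)=\frac12(\tau+|v|)(1,v/|v|)$. Hence one step of (1) gives a point $(t',u')$ with
$$|u'|=t'=\frac t2\Big(\sqrt{4+s^4}-s^2\Big),\qquad \arg u'=\arg u+\arctan\frac{2s}{2-s^2}.$$
Since $2\le\sqrt{4+s^4}\le2+s^2/2$, the number $s'=t'-1$ satisfies $s-s^2\le s'\le s-s^2/4$. Thus $s_n$ decreases to $0$, and $s_{n+1}\ge s_n(1-s_n)$ forces $\sum s_n=\infty$. The angular increments are therefore positive, tend to zero and have infinite sum. So (1) diverges, and its cluster set is the whole circle $\{(1,u):|u|=1\}$.

For the same $x$, the interval $[0,x]$ is the segment from $0$ to $x$, and $\langle x,f(x)\rangle=s^2\|x\|^2$. One step of (2) therefore gives $(1-s^2)x$, so that $s'=s(1-s-s^2)$. Hence (2) converges to the nonzero solution $(1,1)$.

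We now turn to the unmodified recursion (1). In the proof of Theorem 2 it diverges because the condition $f(x^n)\in M$ need not persist. In Example 1 it diverges although all iterates are feasible. The next two definitions address these obstacles separately.

**Definition 2.** For $x,v\in K$, write $x\preceq v$ if $\langle v-x,z\rangle\ge0$ for all $z\in[0,x]$. A mapping $f:K\to H$ is *facially pseudomonotone decreasing* if $x\preceq v$ and $f(v)\in K^*$ imply $f(x)\in K^*$.

**Remark 3.** On $\mathbb R^m_+$ the relations $\preceq$ and $\le$ coincide, so Definition 2 reduces to the notion in [1]. On any cone, Lemma 1(i) gives $P_K(x-f(x))\preceq x$ for feasible $x$. Consequently, if $f$ is facially pseudomonotone decreasing and $x^0$ is feasible, then all iterates of (1) are feasible. By Lemma 1(ii), they are also feasible if every $x\in K$ with $\|x\|\le\|x^0\|$ is feasible.

**Definition 3.** A *descent sequence* is a sequence with $x^0\in K$ and $x^{n+1}=P_K(x^n-y^n)$ for some $y^n\in K^*$. The cone $K$ is *descent regular* if all its descent sequences converge.

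Consider a polyhedral cone $K=\{x\in H:\langle a_j,x\rangle\ge0,\ j\in J\}$. For $x\in K$ put
$$I(x)=\{j\in J:\langle a_j,x\rangle=0\},\qquad D(x)=\Big\{\sum_{j\in J}t_ja_j:\ t_j\in\mathbb R,\ \ t_j\ge0\text{ for }j\notin I(x)\Big\}.$$
The following function takes over the role played by the order.

**Lemma 3.** *There is a positively homogeneous Lipschitz function $V:H\to[0,\infty)$ such that*
$$V(x+d)\ge V(x)+\|d\|\qquad\text{for all }x\in K,\ d\in D(x). \tag{6}$$

**Proof.** We use induction on $|J|$. If $J$ is empty, take $V=0$. Otherwise let $E$ be the span of the $a_j$. For $x\in K$ we have $P_Ex\in K$ and $D(x)=D(P_Ex)\subseteq E$. It therefore suffices to construct $V$ on $E$ and compose it with $P_E$. So we assume that $H=E$, which is finite-dimensional.

For $x\in K$ and $d\in D(x)$ we have $\langle x,d\rangle\ge0$, and hence
$$\|x+d\|\ge\|x\|. \tag{7}$$

*Local construction.* Fix a unit vector $b\in K$. Since the $a_j$ span $H$, we have $I(b)\ne J$. Let $V_b$ be the function given by the induction hypothesis for the family $\{a_j:j\in I(b)\}$, and let $L$ be a Lipschitz constant for it. Put
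$$h=\max_{j\notin I(b)}\frac{\|a_j\|}{\langle a_j,b\rangle}.$$
Choose $\varepsilon>0$ such that $\langle a_j,x\rangle>0$ whenever $j\notin I(b)$ and $\|x-b\|<\varepsilon$. Then choose $\eta=\eta_b\in(0,1)$ with $\eta(1+L)h\le1$ and $2\eta(1+L)<\varepsilon^2$. Define
$$U_b(x)=\langle b,x\rangle+\eta V_b(x),\qquad W_b(x)=\max\{U_b(x),(1-\eta)\|x\|\}.$$

Let $x\in K\setminus\{0\}$ and let $d=\sum t_ja_j$ be as in the definition of $D(x)$. Suppose first that $U_b(x)\ge(1-\eta)\|x\|$. Since $V_b(x)\le L\|x\|$, we get $\langle b,x/\|x\|\rangle\ge1-\eta(1+L)$. Thus $x/\|x\|$ is at distance less than $\varepsilon$ from $b$, and so $I(x)\subseteq I(b)$.

Write $d=d_1+d_2$, where $d_1$ collects the terms with $j\in I(b)$. The coefficients in $d_2$ are nonnegative, so $\|d_2\|\le h\langle b,d\rangle$. The induction hypothesis applies to $x$ and $d_1$, and gives
$$V_b(x+d)-V_b(x)\ge\|d_1\|-L\|d_2\|\ge\|d\|-(1+L)h\langle b,d\rangle .$$
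By the choice of $\eta$,
$$W_b(x+d)\ge U_b(x+d)\ge U_b(x)+\eta\|d\|=W_b(x)+\eta\|d\|. \tag{8}$$
If instead $U_b(x)<(1-\eta)\|x\|$, then (7) gives
$$W_b(x+d)\ge(1-\eta)\|x+d\|\ge W_b(x). \tag{9}$$

*Gluing.* Since $U_b(b)\ge1$, the open set $\{x:U_b(x)>(1-\eta_b)\|x\|\}$ contains $b$. By compactness, finitely many such sets, corresponding to $b_1,\dots,b_q$, cover the unit vectors of $K$. By homogeneity they cover $K\setminus\{0\}$. Put
$$V(x)=\|x\|+\sum_{i=1}^q\frac{W_{b_i}(x)}{\eta_{b_i}}.$$
This function is nonnegative, positively homogeneous and Lipschitz. Let $x\in K\setminus\{0\}$ and $d\in D(x)$. By (7)–(9), no term decreases from $x$ to $x+d$, and at least one increases by at least $\|d\|$. For $x=0$, inequality (6) holds because $V(d)\ge\|d\|$. $\square$

**Theorem 3.** *Let $K$ be a polyhedral cone in a Hilbert space $H$. There is a constant $c$, depending only on $K$, such that for all $x^0\in K$ and all $y^n\in H$ the sequence $x^{n+1}=P_K(x^n-y^n)$ satisfies*
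$$\sum_{n=0}^\infty\|x^{n+1}-x^n\|\le c\Big(\|x^0\|+\sum_{n=0}^\infty\operatorname{dist}(y^n,K^*)\Big). \tag{10}$$
*Consequently, if $f:K\to H$ is demicontinuous and the iterates of (1) satisfy $\sum_n\operatorname{dist}(f(x^n),K^*)<\infty$, then they converge to a solution of $NCP(f,K)$. If they are feasible, their length is at most $c\|x^0\|$.*

**Proof.** Let $V$ be as in Lemma 3, with Lipschitz constant $L$. By (4), the vector $w=x^{n+1}-x^n+y^n$ lies in $K^*$ and is orthogonal to $x^{n+1}$. It is therefore a combination of the $a_j$ with $j\in I(x^{n+1})$. It follows that
$$d=P_{K^*}y^n-w\in D(x^{n+1}).$$
Moreover, $x^n=x^{n+1}+d+e$, where $e=y^n-P_{K^*}y^n$ has norm $\operatorname{dist}(y^n,K^*)$. By (6),
$$V(x^n)-V(x^{n+1})\ge\|d\|-L\|e\|\ge\|x^n-x^{n+1}\|-(1+L)\|e\|.$$
Summing and using $0\le V\le L\|\cdot\|$, we obtain (10) with $c=1+L$.

A sequence of finite length has a limit $x^*$. For the iterates of (1), passing to the limit in (3) gives $\langle f(x^*),z-x^*\rangle\ge0$ for all $z\in K$. Taking $z\in x^*+K$ and then $z=0$ shows that $x^*$ is a solution. $\square$

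In particular, along feasible iterates the residual $\|x^n-P_K(x^n-f(x^n))\|$ exceeds $\varepsilon$ at most $c\|x^0\|/\varepsilon$ times, whatever $f$ is.

Call $a\in K$ a *conical point* if $a/2\le x$ for all $x\in K$ sufficiently close to $a$. This is a form of "condition G" from nonlinear Perron–Frobenius theory [15, Section 5.1]. The property is invariant under positive scaling. It holds at every point near which $K$ coincides with a polyhedral cone, as one sees by checking the active and inactive constraints at $x-a/2$. Let $N(K)$ be the set of unit vectors of $K$ that are not conical.

**Theorem 4.** *The following cones are descent regular:*

(a) *isotone and $*$-isotone projection cones in Hilbert spaces;*

(b) *polyhedral cones in Hilbert spaces;*

(c) *closed convex cones $K\subseteq\mathbb R^m$ for which $N(K)$ is totally disconnected (possibly empty);*

(d) *Hilbert direct sums of descent regular cones, and the cones*
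$$L^2(\mu;C)=\{x\in L^2(\mu;\mathbb R^m):x(\omega)\in C\text{ a.e.}\}$$
*with $C\subseteq\mathbb R^m$ descent regular.*

*On a descent regular cone, (1) converges to a solution of $NCP(f,K)$ whenever $f$ is demicontinuous and the iterates are feasible. In particular, it does so if $f$ is demicontinuous and facially pseudomonotone decreasing and $x^0$ is feasible.*

**Proof.** The assertions about (1) follow from Lemma 2(iii) and Remark 3. Let $\{x^n\}$ be a descent sequence and put $d^n=x^n-x^{n+1}$.

(a) If $K$ is $*$-isotone, then $d^n\in K$ and Lemma 2(ii) applies. If $K$ is isotone, it suffices by the same lemma to show that $x-P_K(x-y)\in K^*$ for $x\in K$ and $y\in K^*$. This is known (see the proof of [16, Theorem 2]), and can be seen as follows. For $z\in K$, the function
$$\psi(t)=\tfrac12\|P_K(x+tz)\|^2-\tfrac12\|P_K(x-y+tz)\|^2=\int_0^1\langle P_K(x-sy+tz),y\rangle\,ds$$
is nondecreasing by isotonicity. Hence $0\le\psi'(0)=\langle x-P_K(x-y),z\rangle$.

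(b) This is contained in Theorem 3.

(c) Let $r=\lim\|x^n\|$. We may assume that $r>0$. By Lemma 2(i) and (F1), the cluster set is a nonempty connected subset of the sphere of radius $r$. If it contains no conical point, then it lies in $rN(K)$ and is a singleton, so the sequence converges.

Otherwise, let $a$ be a conical cluster point. Choose $\varepsilon>0$ such that $a/2\le x$ for all $x\in K$ with $\|x-a\|<\varepsilon$. Put
$$\Phi(x)=\|x-a\|^2+\|x\|^2-\|a\|^2=2\|x-a/2\|^2-\tfrac12\|a\|^2.$$
Since $\|x^n\|\ge\|a\|$, we have $\Phi(x^n)\ge\|x^n-a\|^2$. If $\|x^{n+1}-a\|<\varepsilon$, then $z=x^{n+1}-a/2$ lies in $[0,x^{n+1}]$. Lemma 1(i) then gives $\|z+d^n\|\ge\|z\|$, that is, $\Phi(x^{n+1})\le\Phi(x^n)$.

Choose $n_0$ such that $\Phi(x^{n_0})<\varepsilon^2/4$ and $\|d^n\|<\varepsilon/2$ for all $n\ge n_0$. If $n\ge n_0$ and $\Phi(x^n)<\varepsilon^2/4$, then $\|x^{n+1}-a\|<\varepsilon$. By induction, $\Phi(x^n)$ is nonincreasing for $n\ge n_0$. A subsequence tends to $0$, so $x^n\to a$.

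(d) The projection onto $L^2(\mu;C)$ acts pointwise. By (4), $y\in K^*$ is equivalent to $P_K(-y)=0$, so the dual cone is $L^2(\mu;C^*)$. For almost every $\omega$, the sequence $\{x^n(\omega)\}$ is therefore a descent sequence in $C$. It converges, and $\|x^n(\omega)\|\le\|x^0(\omega)\|$. Dominated convergence gives convergence in $L^2$. The same argument, applied componentwise, works for Hilbert sums. $\square$

It remains to show that these results are sharp in finite dimension.

**Lemma 4.** *Let $K\subseteq\mathbb R^m$ be a pointed closed convex cone, let $e^k\in X(K)$ for $k\ge0$, and put $\theta_k=\|e^{k+1}-e^k\|$. Suppose that*
$$\sum_k\theta_k^2<\infty,\qquad\sum_k\theta_k=\infty.$$
*Then there are $x^0\in K$ and a continuous $g:[0,\infty)\to K^*$ such that, for $f(x)=g(\|x\|)$, the sequence generated by (1) has infinite length. If $\{e^k\}$ diverges, so does this sequence.*

**Proof.** After discarding finitely many terms, we may assume that $\theta_k\le1/2$. Put $\varepsilon_k=2^{-k-1}$. Choose $w^k\in K^*$ with $K\cap(w^k)^\perp=\mathbb R_+e^k$ and $\|w^k\|\le\varepsilon_k$.

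We construct a descent sequence and indices $0=n_0\le n_1\le\cdots$ such that $u^k=x^{n_k}/\|x^{n_k}\|$ satisfies $\|u^k-e^k\|\le\varepsilon_k$. Start with $x^0=e^0$. Given $x^{n_k}$, continue with $y^n=w^{k+1}$. By (4), $x^{n+1}-x^n+w^{k+1}\in K^*$. Since $w^{k+1}\perp e^{k+1}$, the numbers $\langle x^n,e^{k+1}\rangle$ are nondecreasing during this stage. Hence
$$\|x^n\|\ge\langle x^{n_k},e^{k+1}\rangle=\|x^{n_k}\|\big(1-\tfrac12\|u^k-e^{k+1}\|^2\big)\ge\|x^{n_k}\|(1-\varepsilon_k^2-\theta_k^2)>0. \tag{11}$$
If the stage were continued forever, Lemma 2(i) would give $\langle w^{k+1},x^n\rangle\to0$. By (11) and compactness, $x^n/\|x^n\|$ would tend to $e^{k+1}$. We can therefore let $n_{k+1}$ be the first $n\ge n_k$ at which $x^n/\|x^n\|$ is within $\varepsilon_{k+1}$ of $e^{k+1}$.

By (11), all the norms are at least $\kappa=\prod_k(1-\varepsilon_k^2-\theta_k^2)>0$. Projection onto the ball of radius $\kappa$ is nonexpansive, so
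$$\|x^{n_{k+1}}-x^{n_k}\|\ge\kappa\|u^{k+1}-u^k\|\ge\kappa(\theta_k-\varepsilon_k-\varepsilon_{k+1}).$$
Thus $n_k\to\infty$ and the length is infinite. If $\{x^n\}$ converges, its limit is nonzero, and then $\{u^k\}$ and $\{e^k\}$ converge.

The norms $\|x^n\|$ decrease strictly. Indeed, suppose that $\|x^{n+1}\|=\|x^n\|$ with $n_k\le n<n_{k+1}$. Lemma 1(ii) gives $x^n=x^{n+1}\perp w^{k+1}$. Then $x^n/\|x^n\|=e^{k+1}$, contrary to the choice of $n_{k+1}$.

Let $r=\lim\|x^n\|$. Define $g(\|x^n\|)=y^n$ and interpolate linearly between consecutive norms. Put $g=0$ on $[0,r]$ and $g=y^0$ on $[\|x^0\|,\infty)$. The values of $g$ lie in $K^*$, and $g$ is continuous because $y^n\to0$. With this $g$, recursion (1) generates $\{x^n\}$. $\square$

**Theorem 5.** *Let $K\subseteq\mathbb R^m$ be a closed convex cone. Consider all sequences generated by (1) with $x^0\in K$ and $f:K\to K^*$ continuous.*

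(a) *They all have finite length if and only if $K$ is polyhedral.*

(b) *If $K$ is semialgebraic, or more generally definable, they all converge if and only if $K$ is polyhedral.*

(c) *If $m=3$, they all converge if and only if $N(K)$ is totally disconnected.*

**Proof.** The "if" parts follow from Theorems 3 and 4.

For the converses in (a) and (b), let $K$ be nonpolyhedral. Put $\ell=K\cap(-K)$ and $K_0=K\cap\ell^\perp$, so that $K=\ell\oplus K_0$. The cone $K_0$ is pointed and nonpolyhedral, and it is definable if $K$ is. Its dual in $\ell^\perp$ is $K^*$, and $P_K=P_{K_0}$ on $\ell^\perp$. An example supplied by Lemma 4 for $K_0\subseteq\ell^\perp$ is therefore also an example for $K$. So we may assume that $K$ is pointed. By (F2), $X(K)$ is infinite.

(a) By compactness of the sphere, there are distinct $p^j\in X(K)$ with $\delta_j=\|p^{j+1}-p^j\|\le2^{-j}$. Choose odd integers $N_j$ with $1/\delta_j\le N_j\le1/\delta_j+2$. Form $\{e^k\}$ by making $N_j$ alternating moves between $p^j$ and $p^{j+1}$, successively for each $j$. Then
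$$\sum_k\theta_k=\sum_jN_j\delta_j=\infty,\qquad\sum_k\theta_k^2\le\sum_j(\delta_j+2\delta_j^2)<\infty.$$
Lemma 4 gives a sequence of infinite length.

For (b) and (c), it suffices to find a Lipschitz curve $\gamma:[0,1]\to\overline{X(K)}$ with $\gamma(0)\ne\gamma(1)$. Indeed, choose $t_k\in[0,1]$ with $|t_{k+1}-t_k|\le1/(k+1)$, taking each of the values $0$ and $1$ infinitely often. Choose $e^k\in X(K)$ within $2^{-k}$ of $\gamma(t_k)$. Then $\sum\theta_k^2<\infty$. The sequence $\{e^k\}$ diverges, so $\sum\theta_k=\infty$, and Lemma 4 gives a divergent sequence of iterates.

(b) The set $X(K)$ is described by a first-order formula in $K$, so it is definable. Since it is infinite, (F3) provides the curve.

(c) Suppose that $N(K)$ has a connected subset with more than one point. Then $K$ is not polyhedral. Closed convex cones of dimension at most two are polyhedral, so $K$ is pointed and has interior points. Its base $B$ is a planar convex body, bounded by a rectifiable Jordan curve.

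Near a point of $B$ that is not extreme, $K$ coincides with the whole space or with a half-space. Such a point is conical. Thus $N(K)$ consists of normalized extreme points of $B$, and it lies in $\overline{X(K)}$ by (F2). The normalized boundary of $B$ is again a rectifiable Jordan curve, and any connected subset of it with more than one point contains an arc. Hence $N(K)$ contains a rectifiable arc, which provides $\gamma$. $\square$

**Example 2.** By Theorem 5(b), recursion (1) diverges for some continuous $f:K\to K$ and some $x^0\in K$ on every Lorentz cone of dimension at least three. The same holds on the cone of positive semidefinite matrices of any order at least two. By Theorem 1, recursion (2) converges for all such data.

Definability cannot be omitted from Theorem 5(b). Let $K\subseteq\mathbb R^3$ be the cone over the closed convex hull of a convergent sequence of distinct points on a circle. Then $K$ is not polyhedral, but $N(K)$ has at most one point. All its descent sequences converge, although some have infinite length.

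## 4. Conclusions

In [1], isotonicity of the projection serves two purposes: it keeps the iterates feasible, and it makes them converge. Projecting onto $[0,x^n]$ achieves both on every closed convex cone, provided that $f$ is demicontinuous and $[0,x^0]$ consists of feasible points. The price is that this projection may be harder to compute than $P_K$. It is needed only at steps where $P_K(x^n-f(x^n))\le x^n$ fails.

For recursion (1) with feasible iterates, descent regularity is enough. This property holds on the cones of [1], on $*$-isotone projection cones and on all polyhedral cones, and it is preserved by Hilbert sums. Theorems 4 and 5 determine it completely for definable cones in $\mathbb R^m$ and for all closed convex cones in $\mathbb R^3$. We have not characterized it for nondefinable cones of dimension at least four, or in infinite dimension. In particular, we do not know whether every closed convex cone generated by a Riesz basis is descent regular.
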